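\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Tr}{{\mathsf T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Expressivity of Nonexpansive Quadratic Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a quadratic neural ordinary differential equation can approximate smooth functions if it may not amplify perturbations. Suppose that the dynamics are nonexpansive within distance $r$ of the trajectories and that the read-out norm is bounded by a sufficiently large constant. Then the best worst-case error on the unit ball of $\cW^{n,\infty}([0,1]^d)$, $n\ge2$, is of exact order $(r/\ln(1/r))^n$ as $r\to0$. The lower bound holds at every width, depth, and control gain, and four control segments attain it. The obstruction is specific to degree two: cubic dynamics that are nonexpansive on the whole state space reach every accuracy under the same read-out bound. If $r$ is allowed to shrink, nonexpansive quadratic dynamics with a unit read-out approximate every $1$-Lipschitz function.
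\end{abstract}

\section{Introduction}\label{sec:introduction}

The theory of the differential analyzer \cite{Shannon} identifies analog computation with the solution of polynomial differential equations. In that theory the degree of the polynomials hardly matters, since introducing products of states as new states reduces any polynomial system to a quadratic one. This reduction preserves the intended trajectories, but it says nothing about nearby ones, which a noisy device or a numerical integrator will also visit. Liftings that preserve the stability of equilibria were constructed in \cite{CaiPogudin}, and their Lyapunov certificates were optimized in \cite{CaiZardini}.

Hanson and Raginsky \cite{HR} studied quadratic systems as models of deep learning. They approximate the unit ball of $\cW^{n,\infty}([0,1]^d)$ to accuracy $\epsilon$ with $\cO(\epsilon^{-1/n})$ states and $\cO(\epsilon^{-(d-1)/n})$ constant control segments, and they simulate $\tanh$ nets with three states per unit of width and three segments per layer. They conclude that depth can make up for very simple nonlinearities. Their constructions are not subject to a stability constraint. For example, logarithms are computed by an equation with finite escape time, and the error estimate for $\tanh$ nets lets perturbations grow exponentially with the depth.

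A standard way to prevent such growth is to require the symmetric part of the Jacobian to be negative semidefinite \cite{LS}, \cite{Soderlind}. The effect of constraints of this kind on expressivity has been studied mostly for ReLU-type activations. De Marinis et al.\ \cite{DeMarinis} showed that neural ODEs with Lipschitz-constrained flows remain universal if the linear input and output layers are unconstrained, and they bounded the error caused by stabilizing a given model. Scalar $1$-Lipschitz functions were approximated by constrained residual nets in \cite{MFS1}. More recently, nets in which every layer is nonexpansive in the Euclidean norm were shown to approximate all $1$-Lipschitz maps \cite{Goujon}, \cite{MFS2}. For those architectures, stability imposes no restriction beyond the Lipschitz bound.

In this paper, we show that quadratic dynamics behave differently, and we find the cost of stability up to constant factors. Section~\ref{sec:model} defines the model and its stability margin $r$, the distance from the trajectories within which the dynamics are nonexpansive. Section~\ref{sec:main} contains three theorems. The first shows that, with read-out norm at most $L$, the optimal error on the Sobolev ball is of order
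\begin{equation*}
\left(\frac{r}{\ln(Lr^{1-n})}\right)^{n},
\end{equation*}
however large the width, the depth, and the gains may be. As a corollary, we find the least total expansion needed for accuracy $\epsilon$, up to an additive constant. The second theorem shows that for cubic dynamics and $n\ge2$ the corresponding error is zero, even when $r=\infty$. Hence no reduction from degree three to degree two, exact or approximate, can keep both the margin and the read-out under uniform control. The third theorem simulates nonexpansive ReLU nets by nonexpansive quadratic dynamics with three extra states and a margin that depends on the accuracy. We are not aware of an earlier separation between degrees two and three that holds at unlimited width, depth, and gain.

\section{Model description}\label{sec:model}

Following \cite{HR}, consider the system
\begin{equation}\label{eq:ode}
\begin{split}
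\dot y&=F_t(y):=b(t)+A(t)y+Q_t(y,y),\\
y(0)&=(x,0)\in\R^d\times\R^{W-d},
\end{split}
\end{equation}
where $Q_t:\R^W\times\R^W\to\R^W$ is symmetric and bilinear. We assume that the solution $y(t;x)$ exists on $[0,T]$ for every $x\in[0,1]^d$. The output is $\hat f(x)=c^\Tr y(T;x)$. The controls $b,A,Q$ may be arbitrary integrable functions of time, although our approximation theorems only need piecewise-constant ones. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $z^*$ for the conjugate transpose. A complex state stands for two real states.

The \emph{logarithmic norm} of a real matrix $J$ is $\mu(J)=\max_{|v|=1}\langle v,Jv\rangle$. A vector field $F$ is \emph{nonexpansive} at $y$ if its Jacobian satisfies $\mu(F'(y))\le0$. The \emph{$r$-tube} at time $t$ is the set of points within distance $r$ of $\{y(t;x):x\in[0,1]^d\}$. We say that \eqref{eq:ode} has \emph{margin} $r$ if $F_t$ is nonexpansive on the $r$-tube for almost every $t$.

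The margin is a robustness guarantee. If a trajectory suffers an initial error $e_0$ and an additive disturbance $w(t)$ with $\delta:=|e_0|+\int_0^T|w|\,dt<r$, then it stays within $\delta$ of the unperturbed one, and the output changes by at most $|c|\delta$. The margin does not limit stiffness, because arbitrarily fast damping and rotation are nonexpansive.

Let $\cQ(r,L)$ be the set of outputs of all systems \eqref{eq:ode} with margin $r$ and $|c|\le L$. The width $W$, the horizon $T$, the number of switches, and the size of the controls are unrestricted. The bound on $c$ is included because a large read-out can undo the effect of damping, as in \cite{DeMarinis}.

\section{Main results}\label{sec:main}

We begin with four lemmas. The first two show that a margin forces the output to be analytic, with bounds that depend only on $r$ and $L$. The next two supply the parts for a matching construction (Theorem~\ref{thm:sobolev}), which we then adapt to cubic dynamics (Theorem~\ref{thm:cubic}). Feedforward nets are treated last (Theorem~\ref{thm:relu}).

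\begin{lemma}\label{lem:complex}
Let $F$ be a quadratic vector field on $\R^W$ that is nonexpansive on the real ball of radius $r>0$ about $y$. Then every $\zeta\in\C^W$ with $|\zeta|\le r/2$ satisfies
\begin{equation*}
\re\,\zeta^*\big(F(y+\zeta)-F(y)\big)\le0.
\end{equation*}
\end{lemma}

\begin{proof}
Write $F(y+\zeta)-F(y)=J\zeta+Q(\zeta,\zeta)$ with $J=F'(y)$. For real vectors $u,v,w$, define
\begin{align*}
S(u)&=-\langle u,Ju\rangle\ge0,\\
B_w(u,v)&=\langle u,Q(w,v)\rangle+\langle v,Q(w,u)\rangle.
\end{align*}
Then $\langle u,F'(y+w)u\rangle=-S(u)+B_w(u,u)$. Since $B_w$ is linear in $w$, the hypothesis at the points $y\pm rw/|w|$ gives $|B_w(u,u)|\le|w|S(u)/r$. Applying this to $u+v$ and $u-v$ yields
\begin{equation}\label{eq:relative}
|B_w(u,v)|\le\frac{|w|}{2r}\big(S(u)+S(v)\big).
\end{equation}
Now let $\zeta=\xi+\ii\eta$. By the symmetry of $Q$,
\begin{align*}
&\re\,\zeta^*Q(\zeta,\zeta)\\
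&\quad=\langle\xi,Q(\xi,\xi)\rangle-\langle\xi,Q(\eta,\eta)\rangle+2\langle\eta,Q(\xi,\eta)\rangle\\
&\quad=\tfrac12B_\xi(\xi,\xi)-B_\eta(\xi,\eta)+\tfrac32B_\xi(\eta,\eta).
\end{align*}
By \eqref{eq:relative} and $|\xi|,|\eta|\le r/2$, this is at most
\begin{equation*}
\frac{|\xi|+|\eta|}{2r}S(\xi)+\frac{3|\xi|+|\eta|}{2r}S(\eta)\le S(\xi)+S(\eta).
\end{equation*}
Adding $\re\,\zeta^*J\zeta=-S(\xi)-S(\eta)$ proves the claim.
\end{proof}

\begin{remark}
Recovering $Q$ from $B$ is the classical computation behind the Christoffel symbols and Korn's inequality. The conclusion of Lemma~\ref{lem:complex} would be immediate if the norm of $Q$ were dominated by the weakest damping rate, as is assumed in the Carleman linearization of \cite{Liu}. Here $S$ may be degenerate and $Q$ may be arbitrarily large.
\end{remark}

\begin{lemma}\label{lem:analytic}
Let $\hat f\in\cQ(r,L)$ and $x\in[0,1]^d$. Then $\hat f$ extends holomorphically to $\{x'\in\C^d:|x'-x|<r/2\}$, where it satisfies $|\hat f(x')-\hat f(x)|\le Lr/2$. In particular,
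\begin{equation}\label{eq:cauchy}
|\partial_{x_1}^k\hat f(x)|\le k!\,L\,(2/r)^{k-1},\qquad k\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Solve \eqref{eq:ode} in $\C^W$ from the initial state $(x',0)$, and put $\zeta(t)=y(t;x')-y(t;x)$. By Lemma~\ref{lem:complex}, $\frac{d}{dt}|\zeta|^2\le0$ almost everywhere as long as $|\zeta|\le r/2$. Since $|\zeta(0)|<r/2$, the solution exists on all of $[0,T]$ and $|\zeta(T)|\le|\zeta(0)|$. Solutions of a polynomial ODE depend holomorphically on the initial state, so $c^\Tr y(T;x')$ is the required extension. Cauchy's estimate gives \eqref{eq:cauchy}.
\end{proof}

For an integer $M\ge1$, let $\Gamma_M=\{0,\dots,3M-1\}^d$. A trigonometric polynomial has \emph{degree at most $M$} if its frequencies lie in $\{-M,\dots,M\}^d$. The next lemma is a version of the usual Toeplitz representation of such polynomials.

\begin{lemma}\label{lem:toeplitz}
Let $h$ be a real trigonometric polynomial of degree at most $M$, and let $a_k\ge a>0$ for $k\in\Gamma_M$. There is a Hermitian matrix $H$ with
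\begin{equation*}
\|H\|\le a^{-2}M^{-d}\sup_{\R^d}|h|
\end{equation*}
such that $z^*Hz=h(x)$ whenever $z=(a_ke^{\ii k\cdot x})_{k\in\Gamma_M}$ with $x\in\R^d$.
\end{lemma}

\begin{proof}
Write $h(x)=\sum_m\gamma_me^{\ii m\cdot x}$. For $k,l\in\Gamma_M$, put $U_{kl}=\gamma_{l-k}$ if $k\in\{M,\dots,2M-1\}^d$, and $U_{kl}=0$ otherwise. Each of these $M^d$ rows contains all the coefficients of $h$, so
\begin{equation*}
\sum_{k,l}e^{-\ii k\cdot x}U_{kl}e^{\ii l\cdot x}=M^dh(x).
\end{equation*}
These rows form a submatrix of the operator of multiplication by $h$ on $L^2$ of the torus, written in the basis $(e^{-\ii k\cdot x})$. Hence $\|U\|\le\sup|h|$. Take $H$ to be the Hermitian part of the matrix with entries $U_{kl}/(M^da_ka_l)$.
\end{proof}

It will be possible to generate frequencies up to $N\approx1/r$ directly. To reach frequency $pN$, we multiply lower frequencies together. Given $N$, call the elements of $\{0,\dots,N-1\}^d$ and the vectors $Ne_1,\dots,Ne_d$ \emph{seeds}. Put $s_k=N^{-d/2}$ for seeds of the first kind, $s_k=1$ for seeds of the second kind, and $s_k=0$ for all other $k$. Thus $\sum_ks_k^2=d+1$.

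\begin{lemma}\label{lem:cascade}
Let $N,p\ge1$ be integers, $r>0$, and $0<\kappa\le1$. There is a quadratic vector field on $\C^{\Gamma_{pN}}$ that vanishes at the origin, is nonexpansive on the ball $|w|\le2r$, and has a time-1 flow that sends
\begin{equation*}
(\kappa rs_ke^{\ii k\cdot x})_k\quad\text{to}\quad(a_ke^{\ii k\cdot x})_k
\end{equation*}
for all $x\in\R^d$. The amplitudes do not depend on $x$ and satisfy $a_k\ge rN^{-d/2}(\kappa/40)^{3dp}$ for every $k\in\Gamma_{pN}$.
\end{lemma}

\begin{proof}
Division by $N$ with remainder writes each nonzero $k\in\Gamma_{pN}$ uniquely as a sum of copies of $Ne_1,\dots,Ne_d$ and at most one nonzero seed of the first kind. We regard $k=0$ as a sum of one seed. Let $\nu(k)\le3dp$ be the number of summands, and let $\pi_k\ge N^{-d/2}$ be the product of their weights $s$. If $\nu=\nu(k)\ge2$, divide the summands into groups of sizes $\nu'=\lfloor\nu/2\rfloor$ and $\nu''=\lceil\nu/2\rceil$, with sums $k'$ and $k''$. Define
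\begin{equation*}
\dot w_k=\begin{cases}-w_k,&\nu(k)=1,\\ -w_k+w_{k'}w_{k''}/(4r),&\nu(k)\ge2.\end{cases}
\end{equation*}
Different $k$ have different pairs $(k',k'')$. The derivative of $(w_{k'}w_{k''})_k$ in a direction $\zeta$ is therefore a subvector of $\zeta\otimes w+w\otimes\zeta$, and its norm is at most $2|w||\zeta|$. This proves nonexpansiveness for $|w|\le2r$.

Set $\tau_1=1$ and $\tau_\nu=(\nu-1)\tau_{\nu'}\tau_{\nu''}$. Substitution shows that the solution is
\begin{equation*}
w_k(t)=e^{-t}\,\frac{(\kappa r)^\nu\pi_k}{\tau_\nu}\left(\frac{1-e^{-t}}{4r}\right)^{\nu-1}e^{\ii k\cdot x},
\end{equation*}
where $\nu=\nu(k)$. For $\nu\ge2$ we have $\nu'\nu''\ge\nu-1$ and $5\nu'\nu''\ge\nu^2$, so induction gives $\tau_\nu\le5^{\nu-1}/\nu^2$. Since $1-e^{-1}>1/2$, it follows that $a_k\ge r\pi_k(\kappa/40)^{\nu}$.
\end{proof}

We use the Sobolev norm $\|f\|_{n,\infty}=\max_{|\alpha|\le n}\|f^{(\alpha)}\|_\infty$ on $\cW^{n,\infty}([0,1]^d)$. The best worst-case error at margin $r$ is
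\begin{equation*}
\cE_n(r,L)=\sup_{\|f\|_{n,\infty}\le1}\ \inf_{\hat f\in\cQ(r,L)}\ \sup_{x\in[0,1]^d}|f(x)-\hat f(x)|.
\end{equation*}

\begin{theorem}\label{thm:sobolev}
For all integers $d,n\ge1$ there are positive constants $c_1,c_2,L_0$ with the following property. Let $0<r\le1$. Let $L\ge L_0$ if $n\ge2$, and $L\ge L_0\ln(e/r)$ if $n=1$. Then, with $\ell=\ln(Lr^{1-n})$,
\begin{equation*}
c_1(r/\ell)^n\le\cE_n(r,L)\le c_2(r/\ell)^n.
\end{equation*}
The upper bound is attained with four constant control segments and $W=\cO((\ell/r)^d)$ states. For the lower bound, the condition on $L$ can be weakened to $\ell\ge1$.
\end{theorem}

\begin{proof}
We first prove the lower bound. For an integer $k\ge1$, let $N=\lceil ek/r\rceil$, so that $k\le N\le4k/r$. The function
\begin{equation*}
f(x)=(\pi N)^{-n}\cos(\pi Nx_1)
\end{equation*}
has $\|f\|_{n,\infty}\le1$. Consider the $k$th forward difference in $x_1$ at the origin with step $1/N$, whose nodes all lie in the cube. For $f$, its absolute value is $2^k(\pi N)^{-n}$. For $\hat f\in\cQ(r,L)$, its absolute value is at most $N^{-k}k!\,L(2/r)^{k-1}$ by \eqref{eq:cauchy}. The two values differ by at most $2^k\|f-\hat f\|_\infty$. Since $Lr=r^ne^\ell$, we obtain
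\begin{align*}
\|f-\hat f\|_\infty&\ge(\pi N)^{-n}-\frac{Lr}{2}\left(\frac{k}{Nr}\right)^k\\
&\ge r^n\left((4\pi k)^{-n}-\tfrac12e^{\ell-k}\right).
\end{align*}
Choose an integer $k_0=k_0(n)\ge1$ such that $e^{k/2}\ge(4\pi k)^n$ for all $k\ge k_0$, and take $k=\lceil2\ell\rceil+k_0\le(3+k_0)\ell$. Then $e^{\ell-k}\le e^{-k/2}\le(4\pi k)^{-n}$, so the error is at least $\frac12(r/(4\pi k))^n\ge c_1(r/\ell)^n$.

We turn to the upper bound. Below, $C,C_1,C_2$ denote constants that depend only on $d$ and $n$. Let $\|f\|_{n,\infty}\le1$. By the extension theorem \cite[Ch.~VI]{Stein} and a smooth cutoff, $f$ extends to a function that is $2\pi$-periodic in each variable and has Sobolev norm at most $C$. Jackson's theorem \cite[Ch.~V]{Timan} then gives real trigonometric polynomials $g_M$ of degree at most $M$ with $\sup_{\R^d}|f-g_M|\le CM^{-n}$.

Now let $N=2^J$ satisfy $1/(2r)<N\le1/r$, and let $p\ge1$ be an integer to be chosen later. Decompose
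\begin{equation*}
g_{pN}=h_0+\dots+h_J+\tilde h,
\end{equation*}
where $h_0=g_1$, $h_j=g_{2^j}-g_{2^{j-1}}$ for $j\ge1$, and $\tilde h=g_{pN}-g_N$. Then $\sup|h_j|\le C2^{-jn}$ and $\sup|\tilde h|\le Cr^n$. Define
\begin{equation*}
\Sigma=\sum_{j=0}^J2^{-j(n-1)},\qquad\rho_j=\big(2^{-j(n+1)}/\Sigma\big)^{1/2},
\end{equation*}
and let $E_j(x)$ be the vector $(e^{\ii k\cdot x})_{k\in\Gamma_{2^j}}$ divided by its norm. Lemma~\ref{lem:toeplitz} provides Hermitian matrices $H_j$ with $\rho_j^2E_j(x)^*H_jE_j(x)=h_j(x)$ and $\|H_j\|\le3^d\rho_j^{-2}\sup|h_j|$. Thus
\begin{equation}\label{eq:budget}
\sum_{j=0}^J4^j\rho_j^2=1,\qquad\|H_j\|\le C\,\Sigma\,2^j.
\end{equation}

The states are $u\in\R^d$, blocks $z_j\in\C^{\Gamma_{2^j}}$ for $0\le j\le J$, a block $w\in\C^{\Gamma_{pN}}$, and $v\in\R$. Hence $W=\cO((pN)^d)$. Initially $u=x$ and all other states vanish. Each step below lasts one unit of time, and states without an equation are held fixed. Table~\ref{tab:steps} lists the result of each step.

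\begin{table*}[t]
\centering
\caption{States at the end of each control segment in the proof of Theorem~\ref{thm:sobolev}.}
\label{tab:steps}
\begin{tabular}{|c|cccc|}
\hline
&Step 1&Step 2&Step 3&Step 4\\
\hline
$u$&$x$&$e^{-1}x$&$e^{-1}x$&$e^{-1}x$\\
$z_j$&$\rho_jE_j(0)$&$e^{-K}\rho_jE_j(x)$&$e^{-K}\rho_jE_j(x)$&$e^{-K-1}\rho_jE_j(x)$\\
$w_k$&$rs_k/\sqrt{d+1}$&$\kappa rs_ke^{\ii k\cdot x}$&$a_ke^{\ii k\cdot x}$&$e^{-1}a_ke^{\ii k\cdot x}$\\
$v$&$0$&$0$&$0$&$(e^{-1}-e^{-2})\,g_{pN}(x)/G$\\
\hline
\end{tabular}
\end{table*}

\noindent\textbf{Step 1} (load amplitudes): A constant vector field moves $z_j$ to $\rho_jE_j(0)$ and $w_k$ to $rs_k/\sqrt{d+1}$, so that $|w|=r$. This field is nonexpansive everywhere.

\noindent\textbf{Step 2} (write the input into phases): Let $\theta=(1-e^{-1})^{-1}<2$ and $K=49d$. Set
\begin{align*}
\dot u&=-u,\\
\dot z_{j,k}&=(\ii\theta\,k\cdot u-K)z_{j,k},\\
\dot w_k&=(\ii\theta\,k\cdot u-K)w_k\qquad(k\text{ a seed}).
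\end{align*}
The integral of $\theta u$ over this step is $x$. The step therefore ends with $z_j=e^{-K}\rho_jE_j(x)$ and $w_k=\kappa rs_ke^{\ii k\cdot x}$, where $\kappa=e^{-K}/\sqrt{d+1}$.

To check the margin, introduce the seminorm
\begin{equation*}
\Omega=\Big(\sum_{j,k}|k|^2|z_{j,k}|^2+\sum_{k\text{ seed}}|k|^2|w_k|^2\Big)^{1/2}.
\end{equation*}
Let $\xi$ be a variation of $u$, and let $\zeta$ be a variation of the complex states that move in this step. Multiplication by $\ii\theta\,k\cdot u$ is skew-symmetric, so the quadratic form of the Jacobian is at most
\begin{equation}\label{eq:twist}
-|\xi|^2+2\Omega|\xi||\zeta|-K|\zeta|^2.
\end{equation}
We have $|k|\le3\sqrt d\,2^j$ in block $j$ and $|k|\le\sqrt d\,N$ for seeds. By \eqref{eq:budget} and $Nr\le1$, we get $\Omega^2\le10d$ along the trajectories. On the $r$-tube, $\Omega\le\sqrt{10d}+3\sqrt d\,Nr\le\sqrt K$, so \eqref{eq:twist} is nonpositive.

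\noindent\textbf{Step 3} (multiply frequencies): Apply Lemma~\ref{lem:cascade} to $w$. The origin is an equilibrium and the field is nonexpansive for $|w|\le2r$, so $|w|\le r$ along the trajectories. Hence the field is nonexpansive on the $r$-tube. By Lemma~\ref{lem:toeplitz}, the state at the end of this step satisfies $w^*\tilde Hw=\tilde h(x)$ for a Hermitian matrix $\tilde H$ with
\begin{equation}\label{eq:top}
\|\tilde H\|\le Cr^{n-2}(40/\kappa)^{6dp}\le C_1^p\,r^{n-2}.
\end{equation}

\noindent\textbf{Step 4} (sum the blocks): At the start of this step, the real quadratic form
\begin{equation*}
P(z,w)=e^{2K}\sum_{j=0}^Jz_j^*H_jz_j+w^*\tilde Hw
\end{equation*}
has the value $g_{pN}(x)$. For a constant $G>0$, set
\begin{equation*}
\dot z=-z,\qquad\dot w=-w,\qquad\dot v=-v+P(z,w)/G.
\end{equation*}
This field is nonexpansive wherever $|\nabla P|\le G$. Along the trajectories, $|z_j|\le\rho_j$ and $|w|\le r$. On the $r$-tube, \eqref{eq:budget} and \eqref{eq:top} therefore give
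\begin{align*}
|\nabla P|&\le2e^{2K}\Big(\sum_j\|H_j\|^2\rho_j^2\Big)^{1/2}\\
&\qquad+2e^{2K}r\max_j\|H_j\|+4r\|\tilde H\|\\
&\le C\Sigma+4C_1^p\,r^{n-1}.
\end{align*}
We take $G$ to be the last expression. Since $P$ decays like $e^{-2t}$, the terminal value of $v$ is $(e^{-1}-e^{-2})g_{pN}(x)/G$.

We have produced $g_{pN}$ exactly, with margin $r$ and with
\begin{equation*}
|c|\le5G\le C_2\Sigma+C_2^p\,r^{n-1},
\end{equation*}
where we may assume $C_2\ge e$. Now $\Sigma\le2$ if $n\ge2$, and $\Sigma=J+1\le2\ln(e/r)$ if $n=1$. The first term is thus at most $L/2$ when $L_0$ is large. The second is at most $L/2$ for $p=\lfloor(\ell-\ln2)/\ln C_2\rfloor$. Since $\ell\ge\ln L_0$, a large $L_0$ also ensures $1\le p\le\ell\le Cp$. The error is at most $C(pN)^{-n}\le c_2(r/\ell)^n$, and $W=\cO((\ell/r)^d)$.
\end{proof}

For $n\ge2$ and fixed $L\ge L_0$, the largest margin compatible with accuracy $\epsilon$ is therefore of order $\epsilon^{1/n}\ln(1/\epsilon)$. If the margin is fixed instead, the read-out norm must grow like $\exp(\Theta(\epsilon^{-1/n}))$.

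The theorem also applies to systems that do expand, including those of \cite{HR}. Let $m(t)$ be the maximum of $\max\{0,\mu(F_t'(y))\}$ over the $r$-tube, and call $\int_0^Tm(t)\,dt$ the \emph{total expansion}. Its exponential is the Gr\"onwall bound on the amplification of perturbations. It is a one-sided counterpart of the stiffness that \cite{HR} proposes as a measure of depth.

\begin{corollary}\label{cor:expansion}
Fix $d,n\ge1$ and $r,L>0$. Let $\Lambda(\epsilon)$ be the infimum of all $\Lambda$ such that every $f$ with $\|f\|_{n,\infty}\le1$ is approximated within $\epsilon$ by a system \eqref{eq:ode} with $|c|\le L$ and total expansion at most $\Lambda$. Then, as $\epsilon\to0$,
\begin{equation*}
\Lambda(\epsilon)=\frac1n\ln\frac1\epsilon-\ln\ln\frac1\epsilon+\cO(1).
\end{equation*}
\end{corollary}

\begin{proof}
The outputs of these systems form exactly the set $\cQ(re^{-\Lambda},Le^\Lambda)$. For one inclusion, multiply the state by $\exp(-\int_0^tm)$, which subtracts $m(t)I$ from the Jacobian. For the other, run $\dot y=\Lambda y$ for unit time, and then run the given nonexpansive system with its state scaled by $e^\Lambda$. For large $\Lambda$, Theorem~\ref{thm:sobolev} applies with $\ell=n\Lambda+\cO(1)$, including when $n=1$. The worst-case error is nonincreasing in $\Lambda$ and is of order $(\Lambda e^\Lambda)^{-n}$ for large $\Lambda$. Solving for $\Lambda$ gives the claim.
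\end{proof}

Next we allow $F_t$ in \eqref{eq:ode} to have degree three. In the construction above, the norm of each block $z_j$ is independent of the input. A damping rate proportional to $|z_j|^2$ thus acts on all trajectories in the same way, and it grows fast enough to control the Jacobian far from them.

\begin{theorem}\label{thm:cubic}
Let $d\ge1$ and $n\ge2$. There is a constant $L_1=L_1(d,n)$ such that, for every $\epsilon\in(0,1)$ and every $f$ with $\|f\|_{n,\infty}\le1$, some cubic neural ODE with $|c|\le L_1$ is nonexpansive on all of $\R^W$ and satisfies
\begin{equation*}
\sup_{x\in[0,1]^d}|f(x)-\hat f(x)|\le\epsilon.
\end{equation*}
Three constant control segments and $W=\cO(\epsilon^{-d/n})$ states suffice.
\end{theorem}

\begin{proof}
We keep the notation from the proof of Theorem~\ref{thm:sobolev}, but choose $N=2^J=\cO(\epsilon^{-1/n})$ so that $\sup|f-g_N|\le\epsilon$. We omit the block $w$. Since $\Sigma\le2$, \eqref{eq:budget} gives $\sum_j\|H_j\|^2\rho_j^2\le G^2$ for a constant $G=G(d,n)>0$.

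\noindent\textbf{Step 1} (load amplitudes): As before, a constant field moves $z_j$ to $\rho_jE_j(0)$.

\noindent\textbf{Step 2} (write the input into phases): Set
\begin{equation*}
\dot u=-u,\qquad\dot z_{j,k}=\big(\ii\theta\,k\cdot u-9d\,|z_j|^2/\rho_j^2\big)z_{j,k}.
\end{equation*}
Along the trajectories $|z_j|^2=\rho_j^2/(1+18dt)$, where $t$ is the time since the start of this step. The step ends with $z_j=(1+18d)^{-1/2}\rho_jE_j(x)$.

The Jacobian of $z\mapsto-|z|^2z$ has the quadratic form $-|z|^2|\zeta|^2-2(\re z^*\zeta)^2$. At an arbitrary state, consider a variation $(\xi,\zeta_0,\dots,\zeta_J)$ and put $\chi_j=|z_j||\zeta_j|/\rho_j$. The quadratic form of the full Jacobian is at most
\begin{equation*}
-|\xi|^2+6\sqrt d\,|\xi|\sum_j2^j\rho_j\chi_j-9d|\chi|^2.
\end{equation*}
By \eqref{eq:budget} and the Cauchy--Schwarz inequality, this is at most $-(|\xi|-3\sqrt d\,|\chi|)^2\le0$.

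\noindent\textbf{Step 3} (sum the blocks): Set
\begin{equation*}
\dot z_j=-9d\,\frac{|z_j|^2}{\rho_j^2}z_j,\qquad\dot v=-v+\frac1G\sum_jz_j^*H_jz_j.
\end{equation*}
If $\omega$ is the variation of $v$, the quadratic form of the Jacobian at any state is at most
\begin{equation*}
-\omega^2+\frac{2|\omega|}{G}\sum_j\|H_j\|\rho_j\chi_j-9d|\chi|^2\le0.
\end{equation*}
The terminal value of $v$ is
\begin{equation*}
\frac{g_N(x)}{G}\int_0^1\frac{e^{t-1}}{1+18d(1+t)}\,dt.
\end{equation*}
A read-out whose norm depends only on $d$ and $n$ therefore gives $\hat f=g_N$.
\end{proof}

We now return to quadratic dynamics and ask what is possible with $|c|\le1$ if the margin may depend on the accuracy. Call a map $\Psi:X\to\R^W$ on a compact set $X\subset\R^W$ \emph{realizable} if it is the terminal map of a quadratic ODE with piecewise-continuous controls that is nonexpansive along all trajectories starting in $X$. Call $\Psi$ \emph{attainable} if it is a uniform limit of realizable maps. In the next two lemmas, tubes and margins refer to the trajectories starting in $X$.

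\begin{lemma}\label{lem:closure}
(a) Every attainable map is a uniform limit of terminal maps of quadratic ODEs with piecewise-constant controls and positive margin. (b) Compositions of attainable maps are attainable. (c) The map $y\mapsto Ay+b$ is attainable on every compact set if $\|A\|\le1$ and $\det A\ge0$.
\end{lemma}

\begin{proof}
(a) It suffices to treat a realizable map. Multiply the state by $e^{-\eta t}$ with $\eta>0$ small, so that $\mu(F_t')\le-\eta$ along the trajectories. Then approximate the controls uniformly by step functions. The trajectories and the Jacobians along them converge uniformly, so eventually $\mu(F_t')\le-\eta/2$ along the new trajectories. The Jacobian is Lipschitz in the state, uniformly in time, so the margin is positive.

(b) Let $\Psi_1$ take values in the domain of $\Psi_2$. By (a), approximate $\Psi_2$ within $\epsilon$ by a system with some margin $r>0$. Precede it by a realizable map within $\delta<\min\{r,\epsilon\}$ of $\Psi_1$. In the second system the perturbed trajectories stay within $\delta$ of the unperturbed ones, and hence inside the tube. The concatenation is thus realizable, and its error is at most $2\epsilon$.

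(c) By the singular value decomposition, $A$ is a product of two rotations and a diagonal matrix with entries in $[0,1]$. Translations and rotations are flows of constant and skew-symmetric linear fields. The diagonal factor is a limit of flows of linear damping fields.
\end{proof}

\begin{lemma}\label{lem:relu}
For every $M>0$, the map
\begin{equation*}
(u,0,0,0)\mapsto(\max\{u,0\},0,0,0),\qquad|u|\le M,
\end{equation*}
is attainable in $\R^4$.
\end{lemma}

\begin{proof}
Fix $\sigma>0$ and $0<\lambda<1$, and define
\begin{equation*}
\alpha=\tfrac12\big(\sqrt{u^2+4\sigma^2}+u\big),\qquad\beta=\alpha-u.
\end{equation*}
Then $\alpha,\beta>0$, $\alpha\beta=\sigma^2$, and $|\alpha-\max\{u,0\}|\le\sigma$.

\noindent\textbf{Step 1} (auxiliary functions): Ignore nonexpansiveness for the moment. One control segment can add to a state any polynomial of degree at most two in the other states. Two segments can multiply a state $q$ by $p^\gamma$, where $p>0$ is another state and $\gamma\in\R$. To do so, run
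\begin{equation*}
\dot p=-(p-1)^2,\qquad\dot q=\gamma(p-1)q
\end{equation*}
for unit time. Then $p(t)-1=(p_0-1)/(1+t(p_0-1))$ and $q(1)=q_0p_0^\gamma$. Running $\dot p=(p-1)^2$ for unit time restores $p$. This combines Lemmas~2 and~3 of \cite{HR}.

Write $s=u^2+4\sigma^2$. With $u$ held fixed, these operations take the other three states through
\begin{align*}
(0,0,0)&\to(0,s,1)\to(0,s,\sqrt s)\to(\beta,s,\sqrt s)\\
&\to(\beta,1,1)\to(\beta,1,\sqrt\beta)\to(\alpha,1,\sqrt\beta)\\
&\to(\alpha,\sqrt\alpha,\sqrt\beta)\to(\beta,\sqrt\alpha,\sqrt\beta).
\end{align*}
After rescaling time, write this system as $\dot u=0$, $\dot w=g_t(u,w)$ on $[0,1]$.

\noindent\textbf{Step 2} (remove expansion): In the coordinates $y=(\lambda^tu,\ \delta e^{K(1-t)}w)$, the system of Step~1 is still quadratic, and its Jacobian is
\begin{equation*}
\begin{bmatrix}\ln\lambda&0\\ \delta e^{K(1-t)}\lambda^{-t}\partial_ug_t&\partial_wg_t-KI\end{bmatrix}.
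\end{equation*}
Along the trajectories, the derivatives of $g_t$ are bounded independently of $K$ and $\delta$. Choosing first $K$ large and then $\delta>0$ small makes the logarithmic norm negative. Hence
\begin{equation*}
(u,0,0,0)\mapsto(\lambda u,\delta\beta,\delta\sqrt\alpha,\delta\sqrt\beta)
\end{equation*}
is realizable.

\noindent\textbf{Step 3} (bend the curve): Let $\phi(u)=(\alpha,\beta,\sqrt\alpha,\sqrt\beta)$. For $t\in[0,1]$, put $\delta_t=(\delta^2+\lambda^2t(2-t))^{1/2}$ and define the invertible matrix $V_t$ by
\begin{equation*}
V_t\xi=\big(\lambda\xi_1-\lambda(1-t)\xi_2,\ \delta_t\xi_2,\ \delta\xi_3,\ \delta\xi_4\big).
\end{equation*}
Step~2 ends at $V_0\phi(u)$, and $|V_t\xi|^2=|V_0\xi|^2+2t\lambda^2\xi_1\xi_2$. The quadratic map
\begin{equation*}
R(q)=\begin{bmatrix}(q_4^2-q_2)/2\\(q_3^2-q_1)/2\\ \sigma q_4-q_2q_3\\ \sigma q_3-q_1q_4\end{bmatrix}
\end{equation*}
vanishes at every $\phi(u)$, and differentiation gives
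\begin{equation*}
\langle\xi,R'(q)\xi\rangle=-\xi_1\xi_2-q_2\xi_3^2+2\sigma\xi_3\xi_4-q_1\xi_4^2.
\end{equation*}
Consider the quadratic field
\begin{equation*}
F_t(y)=\dot V_tV_t^{-1}y+\lambda^2(V_t^{-1})^\Tr R(V_t^{-1}y).
\end{equation*}
Each curve $y(t)=V_t\phi(u)$ is a trajectory. Along it, for $v=V_t\xi$,
\begin{align*}
\langle v,F_t'(y)v\rangle&=\lambda^2\xi_1\xi_2+\lambda^2\langle\xi,R'(\phi(u))\xi\rangle\\
&=-\lambda^2\big(\sqrt\beta\,\xi_3-\sqrt\alpha\,\xi_4\big)^2\le0.
\end{align*}
At $t=1$, the first coordinate equals $\lambda\alpha$.

\noindent\textbf{Step 4} (reset): By Lemma~\ref{lem:closure}(b,c), we may compose with the projection onto the first coordinate. So $(u,0,0,0)\mapsto(\lambda\alpha,0,0,0)$ is attainable. Letting $\sigma\to0$ and $\lambda\to1$ proves the lemma.
\end{proof}

Call a feedforward ReLU net \emph{spectrally normalized} if all of its weight matrices, including the last, have spectral norm at most one. Goujon \cite{Goujon} proved that every $1$-Lipschitz map between Euclidean spaces is a limit of such nets, uniformly on compact sets. We use this result only for the last assertion of the next theorem.

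\begin{theorem}\label{thm:relu}
Let $f:[0,1]^d\to\R$ be a spectrally normalized ReLU net of width $\widetilde W$, and let $\epsilon>0$. There are $r>0$ and $\hat f\in\cQ(r,1)$, generated with piecewise-constant controls and $W=\max\{\widetilde W,d\}+3$ states, such that
\begin{equation*}
\sup_{x\in[0,1]^d}|f(x)-\hat f(x)|\le\epsilon.
\end{equation*}
Consequently, the uniform closure of $\bigcup_{r>0}\cQ(r,1)$ is the set of all $1$-Lipschitz functions on $[0,1]^d$.
\end{theorem}

\begin{proof}
Store the current layer in the first $W-3$ states. Each weight matrix, padded with zeros to size $W\times W$, has norm at most one and determinant zero. The affine layers are therefore attainable by Lemma~\ref{lem:closure}(c). Apply Lemma~\ref{lem:relu} to one neuron at a time, using the last three states as auxiliary states. Holding the remaining states fixed preserves nonexpansiveness. By Lemma~\ref{lem:closure}(b), the map $(x,0)\mapsto(f(x),0)$ is attainable, and Lemma~\ref{lem:closure}(a) with $c=e_1$ gives $\hat f$.

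Every $1$-Lipschitz function on the cube has a $1$-Lipschitz extension to $\R^d$, so it lies in the closure by \cite{Goujon}. Conversely, solutions of the variational equation of a nonexpansive system do not grow in norm. Thus $|\nabla\hat f|\le1$ on the cube for every $\hat f\in\cQ(r,1)$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:analytic} and Montel's theorem, every uniform limit of functions in $\cQ(r,L)$ extends holomorphically to distance $r/2$. The margin in Theorem~\ref{thm:relu} must therefore vanish with $\epsilon$ unless $f$ is affine. The $\tanh$ nets of \cite{HR} are constrained as well. Let $\eta_1=\pi/2$ and $\eta_{j+1}=\arctan\eta_j$. The $j$-fold composition of $\tanh$ is unbounded at $\ii\eta$ as $\eta\uparrow\eta_j$. On $(0,\pi/2)$, the inequality $\tan\eta\ge\eta+\eta^3/3$ implies $\cot^2\eta\le\eta^{-2}-1/4$, so $\eta_j\le2/\sqrt j$. Hence this net of depth $j$, whose layers are all globally $1$-Lipschitz, lies in the closure of $\cQ(r,L)$ only if $r\le4/\sqrt j$.
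\end{remark}

\section{Conclusion}

We have found the optimal approximation error of quadratic neural ODEs on Sobolev balls under a stability margin. Width, depth, and stiffness cannot lower this error, and a larger read-out helps only logarithmically. For $n\ge2$, cubic damping terms remove it altogether. Composition can thus replace the complexity of the individual layers, as shown in \cite{HR}, but under a fixed margin and a bounded read-out the least polynomial degree for which it can do so is three.

Several questions remain. For $n=1$ and a fixed $L\ge\max\{e,\sqrt d\}$, Theorem~\ref{thm:sobolev} gives a lower bound of order $r$, while Theorem~\ref{thm:relu} and compactness of the Sobolev ball show only that the error tends to zero with $r$. We do not know the rate in this case. We also do not know whether the optimal margin can be reached at a width independent of the accuracy. Finally, Lemma~\ref{lem:complex} uses the Euclidean inner product, so our lower bound does not cover contraction in other norms or in metrics that depend on the state.

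\end{document}
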